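# The Exact Cost of Reserving Capacity by Commodity in Two-Stage Robust Network Design

Claude

*Autonomous unpublished manuscript*

We determine how much is lost in two-stage robust multicommodity network design when capacity is divided among the commodities before demand is observed, as in the formulation of Atamtürk and Zhang (2007). The commodities have independent uncertainty sets, capacity is continuous with linear cost, and second-stage flow is free. For $K$ commodities with $T$ scenarios each, the worst-case ratio to the true two-stage optimum is exactly $T(1-(1-1/T)^K)$, in both directed and undirected networks.

For fixed $T$, the formulation is therefore a polynomial-time $T$-approximation. We prove that, on directed networks, achieving any smaller constant is $\mathcal{NP}$-hard under the Unique Games Conjecture. Without the conjecture, every constant below $T/2$ is $\mathcal{NP}$-hard. For each fixed $K\ge2$, we also give a class of $K$-commodity instances on which the formulation is a compact linear program and every constant below its guarantee $K$ is $\mathcal{NP}$-hard.

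Finally, we characterize the directed graphs on which the formulation is always exact. We show that its loss approaches $K$ on undirected series-parallel graphs, and that with uncertain supplies and demands it can be $\Omega(n^2/\log^2 n)$ on directed graphs with $n$ nodes.

*Subject classifications:* networks/graphs: multicommodity; analysis of algorithms: computational complexity.

## 1. Introduction

We study two ways of providing capacity for several commodities with uncertain demand. Under *sharing*, all commodities are routed together once all demands are known. Under *reservation*, each commodity receives its own part of every arc in advance and is later routed freely within that part. Reservation arises whenever a carrier leases separate virtual networks to its clients or a distributor dedicates space to product lines.

Atamtürk and Zhang (2007) characterize the robust designs for one commodity by cut inequalities. For several commodities (their §7), they take the product of the individual uncertainty sets, split the capacity with auxiliary variables, and write the cut inequalities for each commodity. The split is harmless for a fixed demand. In their robust model ROB-A, however, it is a first-stage decision, so ROB-A describes reservation. They do not quantify the difference.

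One might expect the difference to be small. Every commodity can be at its worst at the same time, and independence removes the value of recourse in related settings (Ben-Tal et al. 2004; Atamtürk and Zhang 2007, Proposition 3). We compute the worst-case difference exactly and find that it is large. We then show that the resulting guarantees $T$ and $K$ are nevertheless optimal for efficient algorithms, under the assumptions and on the classes stated in §4.

The closest earlier work compares dynamic routing with oblivious routing, in which each origin-destination pair has a fixed template. That gap is $\Theta(\log n)$ in undirected networks (Goyal et al. 2011) and $\Theta(n)$ in directed networks (Azar et al. 2004, Ene et al. 2016, Al-Najjar et al. 2022). These lower bounds do not carry over to reservation, which is more adaptive. For instance, the example of Goyal et al. is a single commodity in our sense, and ROB-A solves it exactly.

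On the computational side, Chekuri et al. (2007) prove that design for dynamic routing is co-$\mathcal{NP}$-hard. Al-Najjar et al. (2021) rule out every constant factor for general demand polytopes. To our knowledge, neither the cost of reservation nor a sharp approximation threshold for independent commodities was known.

The paper proceeds as follows. In §2, we define the two models. In §3, we find their worst-case ratio. In §4, we prove the hardness results. In §5, we examine the effect of network topology and size. We close in §6.

**Introductory Example.** Two suppliers already separate the models.

**Example 1.** Capacity at suppliers $a$ and $b$ costs one per unit. Commodity 1 has a unit demand at one of two customers. One of them is reachable only from $a$, and the other only from $b$. Commodity 2 has a known unit demand at a customer reachable from both.

Under sharing, one unit at each supplier suffices, because commodity 2 takes whichever unit is idle. Under reservation, commodity 1 must hold a unit at each supplier and commodity 2 needs a third. The ratio is $3/2$.

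## 2. Multicommodity Design with Reserved Capacity

Let $G=(V,E)$ be a directed graph without loops or parallel arcs. Let $\delta^+(S)$ and $\delta^-(S)$ be the arcs entering and leaving $S\subseteq V$. We write $[m]=\{1,\dots,m\}$ and $x(S)=\sum_{i\in S}x_i$. A *flow for* $d\in\mathbb R^V$ is a vector $x\in\mathbb R_+^E$ with

$$x(\delta^+(i))-x(\delta^-(i))\ge d_i\quad\text{for all } i\in V. \tag{1}$$

Negative demands are supplies. In an undirected network, each edge is a pair of opposite arcs with one capacity, and $x_e$ denotes their total flow.

Commodity $k\in[K]$ has a nonempty compact uncertainty set $\mathcal U^k\subset\mathbb R^V$. Every combination in $\mathcal U=\prod_k\mathcal U^k$ can occur.

**Definition 1.** The *shared design set* $\mathcal J$ consists of the capacities $y\in\mathbb R^E_+$ such that every $(d^1,\dots,d^K)\in\mathcal U$ admits flows $x^k$ for $d^k$ with $\sum_kx^k\le y$. Let $\mathcal Z^k$ be the corresponding set for commodity $k$ alone. The *reserved design set* is $\mathcal Z=\mathcal Z^1+\dots+\mathcal Z^K$.

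By Theorem 4 of Atamtürk and Zhang (2007),

$$\mathcal Z^k=\Big\{z\ge0:\ z(\delta^+(S))\ge\max_{d\in\mathcal U^k}d(S)\ \text{ for all } S\subseteq V\Big\}. \tag{2}$$

In the undirected case, the edge cut $\delta(S)$ replaces $\delta^+(S)$. For capacity costs $f\ge0$, let

$$\varrho=\min\{fy: y\in\mathcal J\},\qquad \hat\varrho=\min\{fy:y\in\mathcal Z\}.$$

The second problem is ROB-A with continuous capacities, no flow costs, and all arcs in the second stage. It is exact for one commodity. In general $\mathcal Z\subseteq\mathcal J\subseteq\mathcal Z^k$ for each $k$, and so $\varrho\le\hat\varrho\le K\varrho$.

**Definition 2.** Vectors $d^{k,1},\dots,d^{k,T_k}\in\mathcal U^k$ are *scenarios* for commodity $k$ if every member of $\mathcal U^k$ is at most some convex combination of them.

By averaging flows, it suffices to check the scenarios in Definition 1. Given the scenario lists, $\hat\varrho$ is thus the value of a linear program with $\sum_kT_k$ flows. The direct program for $\varrho$ must consider $\prod_kT_k$ combinations.

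Most of our instances use the simplest cardinality-restricted set $\mathcal U_C$ of Atamtürk and Zhang, with budget $\Gamma=1$. Commodity $k$ has a fixed supply $h_k$ at a root $o$. Its customers have nominal demand zero, and at most one of them deviates, by at most $h_k$. We call this a *unit-budget set*. It has one scenario per customer.

**Definition 3.** A *supply problem* has a root $o$, a set $M$ of suppliers, and customers, each of which belongs to one commodity. There is a unit-cost arc from $o$ to each supplier. Each customer $j$ is reached by zero-cost arcs from a nonempty set $N(j)\subseteq M$. All commodities have unit-budget sets.

This is a multicommodity location-transportation problem in which only supply levels are charged, so we regard a design as a vector $y\in\mathbb R_+^M$. A *selection* is a set $F$ of customers with at most one from each commodity. Let $N(F)=\bigcup_{j\in F}N(j)$, and let $h(F)$ be the sum of $h_k$ over the commodities represented in $F$. By the max-flow min-cut theorem, $y\in\mathcal J$ if and only if

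$$y(N(F))\ge h(F)\quad\text{for all selections } F. \tag{3}$$

Likewise, $z\in\mathcal Z^k$ if and only if $z(N(j))\ge h_k$ for every customer $j$ of commodity $k$.

## 3. The Worst-Case Cost of Reservation

Number the commodities so that $T_1\ge\dots\ge T_K$, and define

$$\gamma=\sum_{k=1}^K\ \prod_{j<k}\Big(1-\frac1{T_j}\Big).$$

If every $T_k$ equals $T$, then $\gamma=T(1-(1-1/T)^K)$. This is at most $\min\{K,T\}$. It tends to $T$ as $K$ grows and to $K$ as $T$ grows.

**Theorem 1.** *In every directed or undirected network with scenario counts $T_1,\dots,T_K$, we have $\gamma\mathcal J\subseteq\mathcal Z$. Hence $\hat\varrho\le\gamma\varrho$.*

**Proof.** Let $y\in\mathcal J$. For each $t\in\prod_k[T_k]$, fix flows $x^k(t)$ for $d^{k,t_k}$ with $\sum_kx^k(t)\le y$. Draw $t$ uniformly and put

$$\bar x^{k,s}=\mathbb E[x^k(t)\mid t_k=s],\qquad z^k_e=\max_{s\in[T_k]}\bar x_e^{k,s}.$$

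Because $\bar x^{k,s}$ is a flow for $d^{k,s}$, we have $z^k\in\mathcal Z^k$.

Fix $e$, and let $s_k$ attain the maximum for commodity $k$. Then

$$\sum_kz_e^k=\mathbb E\Big[\sum_kT_k\mathbf 1\{t_k=s_k\}\,x_e^k(t)\Big]\le y_e\,\mathbb E\Big[\max_kT_k\mathbf 1\{t_k=s_k\}\Big]. \tag{4}$$

The last maximum equals $T_k$ when $k$ is the first index with $t_k=s_k$, and is zero if there is no such index. The first event has probability $T_k^{-1}\prod_{j<k}(1-1/T_j)$. The right-hand side of (4) is therefore $\gamma y_e$. Because $\mathcal Z$ is closed under increasing capacities, $\gamma y\in\mathcal Z$. $\square$

The conditional averages above and the priority rule below are familiar from the theory of reduced-form auctions (Border 1991). Here each arc plays the part of an item for sale.

**Theorem 2.** *For all $T_1\ge\dots\ge T_K\ge1$, the ratio $\hat\varrho/\varrho$ equals $\gamma$*

*(a) for some supply problem, and*

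*(b) for some undirected network with unit costs in which every scenario satisfies $d(V)=0$.*

**Proof.** (a) Let $M=\prod_k[T_k]$. Commodity $k$ has customers $(k,a)$ for $a\in[T_k]$, with

$$N(k,a)=\{s\in M:s_k=a\},\qquad h_k=\prod_{j<k}(T_j-1)\prod_{j>k}T_j.$$

Give each supplier capacity one. When the active customers are $(k,t_k)$, $k\in[K]$, assign supplier $s$ to the first commodity $k$ with $s_k=t_k$, if there is one. Commodity $k$ receives exactly $h_k$ suppliers, all adjacent to its active customer. Thus $\varrho\le|M|$.

For fixed $k$, the sets $N(k,a)$ are disjoint, so every $z\in\mathcal Z^k$ costs at least $T_kh_k$. Consequently $\hat\varrho\ge\sum_kT_kh_k=\gamma|M|$. Theorem 1 gives equality.

(b) Let $L=\sum_kT_k$ and $V=\{0,1\}^L$, with one coordinate for each pair $(k,a)$. For $s\in M$, let $E_s$ be the perfect matching that joins each node to the node obtained by flipping the coordinates $(1,s_1),\dots,(K,s_K)$. These matchings are disjoint, and $E$ is their union. Scenario $a$ of commodity $k$ has demand $h_k$ at every node whose coordinate $(k,a)$ is one, and demand $-h_k$ at every other node.

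Give each edge capacity one. For scenarios $t_1,\dots,t_K$, assign the matchings to commodities by the rule in (a). Each edge assigned to commodity $k$ flips coordinate $(k,t_k)$, so it can carry one unit from a supply node of that commodity to a demand node. The commodity has $h_k$ perfect matchings, and hence all its demands are met. Thus $\varrho\le2^{L-1}|M|$.

The cut defined by coordinate $(k,a)$ is the union of the $E_s$ with $s_k=a$. By (2), commodity $k$ must reserve $2^{L-1}h_k$ on it. For fixed $k$ these cuts are disjoint, so $\hat\varrho\ge2^{L-1}\gamma|M|$. Theorem 1 again gives equality. $\square$

**Example 1 (Continued).** The example is construction (a) with $(T_1,T_2)=(2,1)$. Its ratio $3/2$ is the largest possible for these counts.

**Remark 1.** Fixing flows on first-stage arcs only translates each $\mathcal U^k$. Theorem 1 therefore also holds when there are first-stage flows with nonnegative costs. If capacity comes in integer modules, multiplying the design by $\lceil\gamma\rceil$ gives the bound $\lceil\gamma\rceil$. The shared designs in Theorem 2 are integral, so the lower bound $\gamma$ persists.

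**Remark 2.** Say that a supply problem has *frequency* at most $\Delta$ if each supplier is adjacent to customers of at most $\Delta$ commodities. The flows can then be chosen so that at most $\Delta$ commodities contribute to (4) on any arc of positive cost. Each contributes at most $y_e$, so $\hat\varrho\le\Delta\varrho$.

## 4. Approximation Complexity

Theorem 2 invites a search for a better tractable model. In this section, we show that the guarantees $T$, $\Delta$, and $K$ are approximation thresholds. Both reductions use the next lemma.

**Lemma 3.** *Consider a supply problem.*

*(a) Suppose that a random selection $F$ always has $h(F)\ge H$, and that each supplier belongs to $N(F)$ with probability at most $\theta$. Then $\varrho\ge H/\theta$.*

*(b) Suppose that each $\mathcal Z^k$ contains a vector of cost at most $\tau h_k$. Let $y\ge0$ be such that every selection violating (3) has $h(F)\le H$. Then $\varrho\le y(M)+\tau H$.*

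**Proof.** For (a), take expectations in (3).

For (b), we may assume that some selection violates (3). Let $F_0$ be an inclusion-maximal one. If a violating selection $F$ used only commodities absent from $F_0$, then

$$y(N(F_0\cup F))\le y(N(F_0))+y(N(F))<h(F_0\cup F),$$

contrary to maximality. Hence $y$ is a shared design for the commodities absent from $F_0$. Serving each of the others separately adds at most $\tau h(F_0)\le\tau H$. $\square$

We reduce from *projection games*. Such a game has a bipartite graph with sides $U$ and $W$ and a label set for each side. Each edge $e=(u,w)$ carries a map $\pi_e$ from the labels of $u$ to those of $w$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u))=\lambda(w)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

### 4.1. Few Scenarios per Commodity

We need two known results.

**Fact A.** Let $c=1/2$ (Bhangale and Khot 2022), or let $c=1$ and assume the Unique Games Conjecture (Khot 2002, Khot and Regev 2008). For every $\eta>0$ there is an $R$ with the following property. For games with label set $[R]$ on both sides, bijective maps, and equal degrees on $U$, it is $\mathcal{NP}$-hard to distinguish between these cases.

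- *Yes:* Some labeling satisfies all edges incident to a set $U'\subseteq U$ with $|U'|\ge(c-\eta)|U|$.
- *No:* The value is at most $\eta$.

A proof of the conjecture has recently been announced (OpenAI 2026). We keep it as an explicit hypothesis.

For $\phi:\mathbb Z_q^R\to[0,1]$, let $I_a^{\le\ell}(\phi)$ be the degree-$\ell$ influence of coordinate $a$. It is the squared Fourier weight on the characters that depend on $a$ and on at most $\ell$ coordinates in all. Parseval's identity gives $\sum_aI_a^{\le\ell}(\phi)\le\ell$.

**Fact B.** For all $q\ge4$ and $\mu>0$ there are $\sigma>0$ and $\ell$, independent of $R$, with the following property. Let $\phi,\psi:\mathbb Z_q^R\to\{0,1\}$ have means at least $\mu$, and suppose that $\phi(p)\psi(p+\xi)=0$ for all $p\in\mathbb Z_q^R$ and $\xi\in\{-1,0,1\}^R$. Then some coordinate $a$ has $I_a^{\le\ell}(\phi)\ge\sigma$ and $I_a^{\le\ell}(\psi)\ge\sigma$.

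This is Theorem 3.1 of Dinur et al. (2009) for the symmetric chain on $\mathbb Z_q$ with uniform steps in $\{-1,0,1\}$. Its nontrivial eigenvalues $(1+2\cos(2\pi j/q))/3$ have absolute value below one. The Gaussian lower bound in that theorem is therefore at least a positive constant depending only on $q$ and $\mu$.

**Theorem 4.** *Fix $T\ge2$, and consider supply problems with unit demands and $T$ customers per commodity. Under the Unique Games Conjecture, approximating $\varrho$ within any constant factor below $T$ is $\mathcal{NP}$-hard. For $T\ge3$, approximating it within any constant factor below $T/2$ is $\mathcal{NP}$-hard without the conjecture.*

The reduction contrasts a near-partition into $T$ pieces with strong expansion, as do the tests of Bansal and Khot (2009) and Svensson (2013). Our task is to turn this contrast into a gap in the cost of a design that must withstand selections of every size.

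**Proof.** Fix a rational $\varepsilon\in(0,1/4)$, and put

$$m=\lceil2/\varepsilon\rceil,\qquad q=Tm,\qquad\kappa=\varepsilon^2/(4T).$$

Take $\sigma,\ell$ from Fact B with $\mu=\kappa/T$. Take a game from Fact A with $\eta=\min\{\varepsilon,\kappa\sigma^2/\ell^2\}$.

The commodities are the pairs $(u,p)\in U\times\mathbb Z_q^R$, so $K=|U|q^R$. Commodity $(u,p)$ has $T$ customers of its own, with *locations*

$$(u,\ p+tm\mathbf 1),\qquad t=0,\dots,T-1.$$

Exactly $T$ customers share each location. The suppliers are the pairs $(w,v)\in W\times\mathbb Z_q^R$. A customer located at $(u,p')$ is adjacent to $(w,v)$ if some edge $e=(u,w)$ satisfies

$$v_{\pi_e(a)}-p'_a\in\{-1,0,1\}\quad\text{for all } a\in[R].$$

The construction has polynomial size because $q$ and $R$ are constants.

**Claim 1.** *In the Yes case, $\varrho\ge(c-\varepsilon)TK/(1+\varepsilon)$.*

Let $\lambda$ and $U'$ be as in Fact A, and draw $s\in\mathbb Z_q$ uniformly. Each commodity $(u,p)$ with $u\in U'$ has exactly one customer whose location has coordinate $\lambda(u)$ in $\{s,\dots,s+m-1\}$. These customers form a selection $F$ with $|F|\ge(c-\varepsilon)K$.

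All edges at $U'$ are satisfied, so every $(w,v)\in N(F)$ has $v_{\lambda(w)}\in\{s-1,\dots,s+m\}$. For a fixed supplier, this has probability $(m+2)/q\le(1+\varepsilon)/T$. Lemma 3(a) proves the claim.

**Claim 2.** *In the No case, $\varrho\le(1+2\varepsilon)K$.*

Let $\nu(w)$ be the fraction of game edges incident to $w$. Put $y_{(w,v)}=(1+\varepsilon)K\nu(w)q^{-R}$, so that $y(M)=(1+\varepsilon)K$.

Fix a selection $F$. Let $\beta_u$ be the fraction of the commodities $(u,p)$ that are represented in $F$, and let $\beta=|F|/K$ be the average of the $\beta_u$. Set $\phi_u(p')=1$ if a customer of $F$ is located at $(u,p')$, and set $\psi_w(v)=1$ if $(w,v)\notin N(F)$. Both functions are zero otherwise. Note that $\mathbb E\phi_u\ge\beta_u/T$.

Call an edge $e=(u,w)$ *critical* if $\beta_u\ge\kappa$ and $\mathbb E\psi_w\ge\kappa$. For such an edge, the adjacency rule shows that Fact B applies to $\phi_u$ and to $\psi_w$ with its coordinates renamed by $\pi_e$. Hence some $a$ satisfies

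$$I_a^{\le\ell}(\phi_u)\ge\sigma\quad\text{and}\quad I_{\pi_e(a)}^{\le\ell}(\psi_w)\ge\sigma.$$

Label each node of the game independently by a uniformly chosen coordinate of influence at least $\sigma$, or arbitrarily if there is none. Each node has at most $\ell/\sigma$ such coordinates. A critical edge is therefore satisfied with probability at least $\sigma^2/\ell^2$. It follows that the fraction of critical edges is at most $\eta\ell^2/\sigma^2\le\kappa$.

A noncritical edge has $1-\mathbb E\psi_w\ge\beta_u-\kappa$, and every edge has $1-\mathbb E\psi_w\ge\beta_u-1$. The endpoint $u$ of a uniform edge is uniform on $U$, and its endpoint $w$ has distribution $\nu$. Averaging over the edges gives

$$y(N(F))\ge(1+\varepsilon)K(\beta-2\kappa).$$

If $F$ violates (3), then $\varepsilon\beta<2\kappa(1+\varepsilon)\le4\kappa$, and so $|F|\le\varepsilon K/T$. Each commodity can be served alone at cost at most $T$. Lemma 3(b) proves the claim.

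As $\varepsilon$ tends to zero, the ratio of the two bounds tends to $cT$. $\square$

### 4.2. Few Commodities

The remaining thresholds need no conjecture.

**Fact C.** For every $\eta>0$, it is $\mathcal{NP}$-hard to distinguish between the following cases for biregular projection games with label sets of constant size.

- *Yes:* There is a distribution on labelings that satisfy all edges, under which the label of each $w\in W$ is uniform.
- *No:* The value is at most $\eta$.

This form of the game goes back to Feige et al. (2002). They show that it is $\mathcal{NP}$-hard to tell whether a 5-regular graph is 3-colorable or every 3-coloring leaves a constant fraction of its edges monochromatic. Let $U$ be the edges, labeled by their six proper colorings, and let $W$ be the vertices, labeled by $\mathbb Z_3$. A constant number of parallel repetitions reduces the value in the No case to $\eta$ (Raz 1998). In the Yes case, adding an independent uniform element of $\mathbb Z_3$ to a proper coloring in each repetition gives the required distribution.

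**Theorem 5.** *For every fixed $\Delta\ge2$, approximating $\varrho$ within any constant factor below $\Delta$ is $\mathcal{NP}$-hard for supply problems of frequency at most $\Delta$.*

**Proof.** Fix a rational $\varepsilon\in(0,1)$, and take a game from Fact C with $\eta=\varepsilon^2/\Delta^2$. Let $[R]$ be the label set of $W$. A *test* is a tuple $\omega=(w,u_1,\dots,u_\Delta)$ in which the $u_l$ are neighbors of $w$, not necessarily distinct. Let $\Omega$ be the set of tests. By biregularity, each $u$ occupies position $l$ in exactly $h=|\Omega|/|U|$ tests.

The commodities are the pairs $(u,l)\in U\times[\Delta]$, each with demand $h$. Commodity $(u,l)$ has a customer $(u,l,a)$ for each label $a$ of $u$. The suppliers are the pairs in $\Omega\times[R]$. Customer $(u,l,a)$ is adjacent to $(\omega,\pi_{(u,w)}(a))$ for every test $\omega=(w,u_1,\dots,u_\Delta)$ with $u_l=u$. The frequency is at most $\Delta$.

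In the Yes case, draw a labeling $\lambda$ and select all customers $(u,l,\lambda(u))$. Then $h(F)=\Delta|\Omega|$, and $N(F)$ consists of the suppliers $(\omega,\lambda(w))$. Each supplier belongs to it with probability $1/R$. Lemma 3(a) gives $\varrho\ge\Delta R|\Omega|$.

In the No case, fix a selection $F$. Say that positions $l\ne l'$ *collide* in a test if commodities $(u_l,l)$ and $(u_{l'},l')$ both have selected customers, and these are adjacent to the same supplier of that test.

For fixed $l$ and $l'$, at most an $\eta$ fraction of the tests have such a collision. To see this, label each $u$ by its selected label in position $l$. Label each $w$ by projecting the selected position-$l'$ label of a random neighbor. Use arbitrary labels where none is selected. The expected fraction of satisfied edges is at least the fraction of tests with a collision.

Each selected customer has exactly $h$ suppliers, so inclusion-exclusion yields

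$$|N(F)|\ge h(F)-\tbinom\Delta2\eta|\Omega|\ge h(F)-\varepsilon^2|\Omega|/2.$$

Give every supplier capacity $1+\varepsilon$. A selection violating (3) then has $h(F)\le\varepsilon|\Omega|$. Each commodity can be served alone at cost $Rh$, by placing one unit at every supplier of its tests. Lemma 3(b) gives $\varrho\le(1+2\varepsilon)R|\Omega|$. The gap is $\Delta/(1+2\varepsilon)$. $\square$

When $K$ is fixed and the scenarios are listed explicitly, $\varrho$ can be computed in polynomial time. This changes for *regional unit budgets*. Here the customers of a commodity are partitioned into regions, one customer per region may deviate, and the root holds enough supply for all regions.

**Corollary 6.** *For every fixed $K\ge2$, there is a class of $K$-commodity instances with regional unit budgets on which ROB-A is a polynomial-size linear program, and on which approximating $\varrho$ within any constant factor below $K$ is $\mathcal{NP}$-hard.*

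**Proof.** Use the preceding construction with $\Delta=K$. For each $l$, merge the commodities $(u,l)$, $u\in U$, into one commodity with a region for each $u$. All flow starts at the root, so (3) and $\varrho$ are unchanged.

Different regions of a merged commodity use disjoint sets of tests, and hence of suppliers. Its reservation constraints therefore reduce to $z(N(j))\ge h$ for its individual customers $j$. $\square$

## 5. Special Network Topologies

### 5.1. Arborescences and Lot-Sizing Networks

**Theorem 7.** *Let $G$ be directed and $K\ge2$. Then $\mathcal J=\mathcal Z$ for every choice of uncertainty sets if and only if each node of $G$ has at most one entering arc.*

**Proof.** Under the degree condition, each inequality (1) has at most one positive coefficient. The flows for $d$ are then closed under coordinatewise minimum. If there are any, one of minimum total is therefore the least flow $x(d)$.

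Given $y\in\mathcal J$, put $z^k_e=\sup_{d\in\mathcal U^k}x_e(d)$. For all $(d^1,\dots,d^K)\in\mathcal U$ we have $\sum_kx_e(d^k)\le y_e$. Because $\mathcal U$ is a product, $\sum_kz^k\le y$. Also $z^k\in\mathcal Z^k$, so $y\in\mathcal Z$.

Conversely, suppose that $(a,v)$ and $(b,v)$ are distinct arcs. Let $y$ be one on these arcs and zero elsewhere. Commodities 1 and 2 each have a unit demand at $v$. Commodity 1 has a unit supply at either $a$ or $b$, and commodity 2 has a unit supply at both. All other commodities have zero demand. As in Example 1, $y\in\mathcal J\setminus\mathcal Z$. $\square$

Thus reservation loses nothing when the second-stage graph is an arborescence or a union of disjoint directed paths. This includes multi-item versions of the lot-sizing networks in §5.3 of Atamtürk and Zhang (2007).

### 5.2. Series-Parallel Graphs

The undirected example in Theorem 2 is high-dimensional and has many sources. The loss can approach $K$ without either feature. We use the diamond graphs that Imase and Waxman (1991) used for online Steiner trees.

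**Theorem 8.** *For all integers $K\ge1$ and $p\ge2$, there is an undirected series-parallel network with $(2p)^K$ unit-cost edges, and $K$ commodities with a common root and unit-budget sets, for which $\hat\varrho\ge(1-1/p)K\varrho$.*

**Proof.** Let $D_0$ be a single edge, one end of which is the root $o$. Obtain $D_k$ from $D_{k-1}$ by replacing each edge with $p$ parallel paths of length two. The new nodes have *level* $k$. The network is $D_K$. The customers of commodity $k$ are the level-$k$ nodes, and $h_k=2p^{K-k}$.

Fix $k$. Each edge of $D_k$ expands into a *block* of $D_K$ that meets the other blocks only at its two ends. By induction, a block is the union of $p^{K-k}$ edge-disjoint shortest paths between its ends, each of length $2^{K-k}$. Every block has exactly one level-$k$ end, and every level-$k$ node is an end of exactly two blocks.

For a level-$k$ node $v$ and an integer $0\le r<2^{K-k}$, consider the ball of radius $r$ around $v$. It excludes $o$, and its cut has exactly $h_k$ edges. As $v$ and $r$ vary, these cuts partition $E$. By (2), commodity $k$ must reserve at least $h_k$ on each cut, and hence at least $|E|$ in total. Therefore $\hat\varrho\ge K|E|$.

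Now give every edge capacity $p/(p-1)$, and choose an active customer $v_k$ for each commodity. Consider a node set $S$ that excludes $o$ and contains an active customer. Let $k$ be the least index with $v_k\in S$. The demand in $S$ is at most

$$\sum_{j\ge k}h_j\le h_k\,p/(p-1).$$

The graph $D_k$ is 2-edge-connected, so $D_K$ has $2p^{K-k}=h_k$ edge-disjoint paths from $o$ to $v_k$. The capacity of $\delta(S)$ thus covers the demand in $S$. By the max-flow min-cut theorem, one flow from $o$ meets all demands, and a path decomposition divides it among the commodities. Hence $\varrho\le|E|p/(p-1)$. $\square$

**Corollary 9.** *Over undirected networks with at most $n\ge4$ nodes and at most $K$ commodities with unit-budget sets, the worst-case ratio $\hat\varrho/\varrho$ is $\Theta(\min\{K,\log n\})$.*

**Proof.** For $p=2$, the graph $D_k$ has at most $4^k$ nodes when $k\ge1$. Theorem 8 with $\min\{K,\lfloor\log_4n\rfloor\}$ commodities gives the lower bound.

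For the upper bound, we use an observation of Gupta (see Goyal et al. 2011, Appendix A). For any polytope of origin-destination demands in an undirected network, some oblivious routing costs $O(\log n)$ times the dynamic optimum. Under that routing, the flow of a commodity depends only on its own demand. Because $\mathcal U$ is a product, the peak load on an edge is the sum of the commodities' peak loads, so the design belongs to $\mathcal Z$. Finally, $\hat\varrho\le K\varrho$ always holds. $\square$

### 5.3. Transportation Networks

For origin-destination demands in directed graphs, even oblivious routing loses only $O(n)$ (Al-Najjar et al. 2022). When a commodity has several uncertain supplies and demands, reservation can lose almost the square of this.

**Theorem 10.** *Every instance satisfies $\hat\varrho\le|E|\varrho$. For every $K\ge2$, there is a directed bipartite network with $O(\sqrt K\log K)$ nodes, and $K$ commodities with $O(K)$ supply-demand scenarios each, for which $\hat\varrho\ge K\varrho/4$. Hence the worst-case ratio on $n$ nodes lies between $\Omega(n^2/\log^2n)$ and $n^2$.*

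**Proof.** Let $y\in\mathcal J$, and discard the arcs with $y_e=0$. Let $\beta(d)$ be the minimum of $\sum_ex_e/y_e$ over the flows for $d$, and let $\beta_k=\sup_{d\in\mathcal U^k}\beta(d)$. Then $\beta_ky\in\mathcal Z^k$. Feasibility of $y$ gives $\sum_k\beta(d^k)\le|E|$ on the product $\mathcal U$, so $\sum_k\beta_k\le|E|$. This proves the upper bound.

For the lower bound, put

$$r=\lceil16\sqrt K\rceil,\qquad T=r^2,\qquad b=\lceil4\log_2T\rceil,\qquad q=br.$$

The nodes are $q$ *rows*, $q$ *columns*, and one further node $o$. There is a unit-cost arc from every row to every column, and a zero-cost arc from $o$ to every column.

Independently for each commodity, order the rows and the columns uniformly at random, and cut each order into $r$ groups of size $b$. The products $I\times J$ of a row group and a column group are $T$ *rectangles* that partition the unit-cost arcs. Each rectangle defines a scenario. It has unit supply at each row of $I$, unit demand at each column of $J$, supply $b-1$ at $o$, and zero elsewhere.

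Every flow for this scenario carries at least one unit on $I\times J$. Conversely, any nonnegative vector of total one on $I\times J$ extends to a flow by using the arcs from $o$. In particular, $\hat\varrho\ge KT$.

**Claim.** *With positive probability, for every $j$, any $j$ rectangles of distinct commodities cover at least $jb^2/4$ arcs.*

Fix $j$ commodities and the index of one rectangle for each. These rectangles are independent, and we reveal them one at a time. The earlier ones cover at most $Kb^2\le q^2/256$ arcs.

The next rectangle splits into $b$ cyclic diagonals, each having $b$ arcs with distinct rows and distinct columns. Reveal the arcs of one diagonal in turn. Each is uniform over at least $(q-b)^2\ge q^2/4$ possibilities, so it is already covered with conditional probability at most $1/64$. Thus at least half of the diagonal is covered with probability at most $2^b64^{-b/2}=4^{-b}$. It follows that at least half of the rectangle is covered with probability at most $b4^{-b}\le2^{-b}$.

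If the union has fewer than $jb^2/4$ arcs, then more than $j/2$ of the rectangles were at least half covered when revealed. This has probability at most $2^j2^{-bj/2}\le(2/T^2)^j$. There are at most $(KT)^j$ choices of rectangles, and $\sum_{j\ge1}(2K/T)^j<1$. The claim follows.

Fix such an outcome, and give each unit-cost arc capacity $4/b^2$. Any $j$ active rectangles then contain total capacity at least $j$. By Hall's theorem, all commodities can simultaneously be assigned one unit within their own active rectangles. Hence $\varrho\le4q^2/b^2=4T$. The network has $2q+1=O(\sqrt K\log K)$ nodes. $\square$

## 6. Conclusion

The cut description of two-stage robust designs is exact for one commodity. Applied separately to $K$ independent commodities with $T$ scenarios each, it loses a factor of exactly $T(1-(1-1/T)^K)$ in the worst case. On directed graphs it is exact for all data precisely when no node has two entering arcs.

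Assume $\mathcal P\ne\mathcal{NP}$. Then no polynomial-time model, cutting-plane scheme, or decision rule improves on its guarantee $K$ for the instances of Corollary 6. Under the Unique Games Conjecture, the same is true of its guarantee $T$ for supply problems.

Our hardness results concern directed networks only. We have not determined where the worst-case ratio for integer capacities lies in $[\gamma,\lceil\gamma\rceil]$, nor closed the logarithmic gap in Theorem 10.
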